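# Accelerated Semi-Relaxed Sinkhorn: Near-Optimal Rates for the Functional Value, Marginal Constraint and OT Distance Gaps

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study semi-relaxed optimal transport (SROT), in which one marginal constraint is replaced by a KL penalty of weight $\tau$. The Semi-Relaxed Sinkhorn (SR–Sinkhorn) algorithm finds an $\epsilon$-optimal plan in $\tilde O(n^2\tau/\epsilon)$ operations, and the known accelerated bounds are either local or lose a polynomial factor in $n$. We give a variant with the same cost per iteration and global complexity $\tilde O(n^2\sqrt{\tau/\epsilon})$. For normalized marginals, its iteration count does not depend on the cost matrix or on the weights. The same bound holds for unbalanced OT. We derive corresponding improvements for the marginal constraint gap and the OT distance gap. Finally, we show that the rates for the functional value and the OT distance are optimal, up to logarithms, in a class of methods that contains Sinkhorn and its usual accelerations.

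## 1 Introduction

Optimal transport (OT) compares two distributions through the cheapest coupling between them. When the data contain outliers or have unequal masses, it is common to replace one marginal constraint, or both, by a penalty. This gives the semi-relaxed (SROT) and unbalanced (UOT) problems [1, 2]. Both are usually solved by entropy regularization and a Sinkhorn iteration. The unit of work is a *sweep*: one column reduction and one row reduction over the $n\times n$ cost matrix $C$. A sweep takes $O(n^2)$ operations and has parallel depth $O(\log n)$.

Pham et al. [3] for UOT, and Le et al. [4] for SROT, showed that $\tilde O(\tau/\epsilon)$ sweeps give a functional value gap of $\epsilon$. Fukunaga and Kasai [5] gave another proof for SR–Sinkhorn, and also bounded its *marginal constraint gap* and *OT distance gap*. Momentum improves the dependence on $\epsilon$, but the existing guarantees either depend polynomially on $n$ or hold only near the solution [6, 7, 8]. To our knowledge, no global bound of $o(1/\epsilon)$ sweeps with polylogarithmic dependence on $n$ was known for either problem. This paper proves such a bound.

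**Our contributions.** Write $L=\|C\|_\infty$ and $U=L+\eta\log(a_{\max}/a_{\min})$, where $\eta$ is the entropy weight and $a$ is the relaxed marginal.

- **(i) Functional value gap.** We reduce the number of sweeps from $\tilde O(\tau/\epsilon)$ to $\tilde O(\sqrt{\tau/\epsilon})$, for SROT and for UOT. The main new ingredient is that the optimal dual potentials move by only $\tilde O(\sqrt{\tau\eta})$ in the maximum norm when $\eta$ is decreased. A momentum step remains effective within exactly this radius.
- **(ii) Marginal constraint gap.** We reach a gap $\epsilon_c$ in the $\ell_1$ norm in $\tilde O(\sqrt{1+U/(\eta\epsilon_c)})$ sweeps. The analysis in [5] needs the square of this number, for the weaker $\ell_\infty$ norm.
- **(iii) OT distance gap.** We reach a gap $\epsilon_d$ in $\tilde O(L/\epsilon_d)$ sweeps, whereas the parameters of [5] give $\tilde O(nL^2/\epsilon_d^2)$. Up to logarithms, this matches, but does not improve, the best first-order rate for balanced OT [9].
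- **(iv) Lower bound.** Methods that treat the rows symmetrically and the columns symmetrically need $\Omega(\min\{\sqrt{\tau/\epsilon},\,L/\epsilon\})$ sweeps. For SROT, (i) and (iii) attain this bound up to logarithms.

**Section 2** gives the background and **Section 3** the algorithm. **Section 4** contains the upper bounds and **Section 5** the lower bound. The lemmas are proved in the supplementary material.

## 2 Preliminaries

Throughout, $n\ge2$ and $C\in\mathbb R_+^{n\times n}$. The vectors $a,b\in\mathbb R^n$ have positive entries, with sums $\alpha$ and $\beta$. The probability simplex is $\Delta^n$. Matrix norms, $\exp$ and $\log$ are entrywise. We set $\mathrm{KL}(x,y)=\sum_i \big(x_i\log(x_i/y_i)-x_i+y_i\big)$. Pinsker's inequality states that $\mathrm{KL}(x,y)\ge\frac12\|x-y\|_1^2$ on $\Delta^n$.

We count exact real operations, including $\exp$ and $\log$. The notation $\tilde O$ hides polylogarithmic factors in $n$, in the inverse accuracy and in the displayed argument.

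### 2.1 Optimal transport

For $a,b\in\Delta^n$, let $\mathcal U(a,b)=\{T\ge0: T\mathbf 1=a,\ T^\top\mathbf 1=b\}$, and let $T^{\rm OT}$ minimize $\langle C,T\rangle$ over this set. We use the rounding procedure of Altschuler, Weed and Rigollet [10, Algorithm 2 and Lemma 7]. In $O(n^2)$ operations, it maps $T\ge 0$ to a matrix $Y\in\mathcal U(a,b)$ with
$$\|Y-T\|_1\le2\big(\|T\mathbf 1-a\|_1+\|T^\top\mathbf 1-b\|_1\big).\tag{1}$$

### 2.2 Relaxed optimal transport

For $\tau>0$ and $\kappa\in[0,1]$, we minimize over $T\ge0$
$$f(T)=\langle C,T\rangle+\tau\,\mathrm{KL}(T\mathbf 1,a)+\frac\tau\kappa\,\mathrm{KL}(T^\top\mathbf 1,b).\tag{2}$$
This objective is homogeneous in $(T,a,b)$, so **we assume $\alpha,\beta\le1$**. For larger masses, divide $a$, $b$ and the accuracy by $\max\{\alpha,\beta\}$.

**Semi-relaxed OT.** For $\kappa=0$, the last term of (2) stands for the constraint $T^\top\mathbf 1=b$. This is the problem of [4, 5]. It also contains Shmyrev's program for linear Fisher markets, on which proportional response has an $O(1/k)$ rate [11].

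**Unbalanced OT.** For $\kappa>0$, both marginals are penalized. Up to transposition, every KL-penalized UOT problem has the form (2), with $\tau$ the smaller of its two weights.

### 2.3 Entropy regularization and Sinkhorn algorithms

For $\eta>0$, define
$$g(T)=f(T)+\eta\sum_{i,j}T_{ij}\log\frac{T_{ij}}{(T^\top\mathbf 1)_j}.$$
When $\kappa=0$, this is the regularized objective of [5] up to an additive constant. For every $\kappa$,
$$f(T)-\eta\|T\|_1\log n\le g(T)\le f(T).\tag{3}$$

**Acceleration for relaxed problems.** Nguyen et al. [6] apply gradient extrapolation to UOT, with a condition number that grows with $n$. Chen, Jiang and So [7] obtain $\tilde O(\epsilon^{-1/2})$ iterations for Fisher markets by accelerating a smoothed dual. Their condition number contains the ratio of the total budget to the smallest price, which is at least $n$. The closest rate to ours is that of Genans [8], who proves a *local* bound of $O(\sqrt{\tau/\eta}\log(1/\delta))$ iterations for UOT with a $\chi^2$ penalty and nearly uniform weights. The global rate in [8] depends on the smallest weight.

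**Acceleration for balanced problems.** Sinkhorn approximates OT in $\tilde O(n^2L^2/\epsilon^2)$ operations [12], and dual extrapolation in $\tilde O(n^2L/\epsilon)$ [9]. Allen-Zhu, Li, Oliveira and Wigderson [13] accelerate matrix scaling by coupling a descent step with a mirror step confined to a box. Our inner iteration adapts their idea. Other recent momentum variants of Sinkhorn appear in [14, 15].

**Decreasing the regularization.** Gradually lowering $\eta$ is standard practice [16]. The dependence of the potentials on $\eta$ has been studied for semi-discrete OT [17] and, asymptotically, for discrete UOT [18].

**Flow algorithms.** Interior-point methods with dynamic graph data structures solve convex flow problems, including entropic OT, to high accuracy in $n^{2+o(1)}$ sequential time [19]. Our results concern the number of sweeps, and hence parallel depth. They do not improve that sequential bound when $\tau/\epsilon$ is polynomial in $n$.

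## 3 Accelerated SR–Sinkhorn algorithm

Put $M_{ij}=\log a_i-C_{ij}/\tau$. For a temperature $\mu\in(0,1]$ and $w\in\mathbb R^n$, define
$$S_j=\mu\log\sum_i e^{(M_{ij}-w_i)/\mu},\qquad \pi_{ij}=e^{(M_{ij}-w_i-S_j)/\mu},\qquad q_j=b_je^{\kappa S_j}.$$
The associated plan is $T_\mu(w)_{ij}=q_j\pi_{ij}$. Its column sums are $q$, which equals $b$ when $\kappa=0$. Given a small $\rho\ge0$, set
$$r_\mu(w)=T_\mu(w)\mathbf 1,\qquad s_\mu(w)=r_\mu(w)+\rho\mathbf 1,\qquad \Phi_\mu(w)=\frac{w+\mu\log s_\mu(w)}{1+\mu}.$$
One sweep computes both $s_\mu(w)$ and $\Phi_\mu(w)$.

For $\kappa=\rho=0$ and $\mu=\eta/\tau$, the map $\Phi_\mu$ is one column update followed by one row update of SR–Sinkhorn, with dual potential $u=\tau(\log a-w)$. A positive $\rho$ keeps the row masses away from zero, which removes $C$ and $a_{\min}$ from the complexity.

> **Algorithm 1 (Accelerated SR–Sinkhorn).** Input: $0<\eta\le\tau$ and $\delta\in(0,1]$.
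>
> 1. Set $\lambda=\eta/\tau$, $\ \rho=\lambda\delta/(64n)$, $\ \ell=\log(1/\rho)$, $\ \mu=\max\{\lambda,(16\ell)^{-2}\}$ and $w=0$.
> 2. Repeat $w\leftarrow\Phi_\mu(w)$ for $\lceil4\ell/\mu\rceil$ steps.
> 3. While $\mu>\lambda$, perform one *stage*:
>    - Set $B=4\ell\sqrt\mu$. Then set $\mu\leftarrow\max\{\lambda,\mu/4\}$ and $\theta=\mu/(4B)$.
>    - Let $Q=\{\xi:\|\xi-w\|_\infty\le B\}$ and $x=z=w$.
>    - Repeat the update (4) for $\lceil4\ell/\theta\rceil$ steps. Then set $w\leftarrow z$.
> 4. Return $T=T_\lambda(w)$.

With $\Pi_Q$ denoting coordinatewise clipping to $Q$, the update is
$$y=(1-\theta)x+\theta z,\qquad x^+=\Phi_\mu(y),\qquad z^+=\Pi_Q\log\big((1-\theta)e^z+\theta s_\mu(y)\big).\tag{4}$$
Thus $e^z$ is a clipped running average of the row marginals. Each update costs one sweep, and the algorithm needs $O(n)$ memory besides the input and output.

## 4 Main results

We use the three error measures of [5]. The *functional value gap* of $T$ is $f(T)-\min f$. Its *marginal constraint gap* is $\|T\mathbf 1-a\|$. Its *OT distance gap* is $\langle C,Y-T^{\rm OT}\rangle$, where $Y$ is the rounding of $T$.

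### 4.1 Convergence analysis of the functional value gap

**Theorem 4.1 (global accelerated convergence).** *Let $\kappa\in[0,1]$, $0<\eta\le\tau$ and $\delta\in(0,1]$. Algorithm 1 uses at most*
$$460\,\sqrt{\frac\tau\eta}\;\log^2\!\Big(\frac{64\,n\,\tau}{\eta\,\delta}\Big)$$
*sweeps. Its output satisfies $g(T)-\min g\le\tau\delta$ and $\|T\|_1\le1.02\,n^{\eta/\tau}$.*

**Corollary 4.2 (total complexity).** *Let $0<\epsilon\le\tau$, and take $\eta=\epsilon/(4\log n)$ and $\delta=\epsilon/(2\tau)$. Then $f(T)-\min f\le\epsilon$, for SROT and for UOT. The total complexity is*
$$O\Big(n^2\sqrt{\frac{\tau\log n}{\epsilon}}\;\log^2\frac{n\tau}\epsilon\Big).$$

The proof uses four lemmas. In them, $\lambda$, $\rho$ and $\ell$ are as in Algorithm 1, so that $\ell>4$, $\rho\le\lambda$ and $64n\rho\le1$.

**Lemma 4.3 (fixed points).** *Let $\mu\in(0,1]$.*

*(a) The map $\Phi_\mu$ is a contraction in $\|\cdot\|_\infty$ with factor $(1+\mu)^{-1}$. This also holds for $\rho=0$.*

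*(b) For all $w,w'$, we have $\|\log T_\mu(w)-\log T_\mu(w')\|_\infty\le2\|w-w'\|_\infty/\mu$.*

*(c) Let $w_\mu$ be the fixed point of $\Phi_\mu$, so that $e^{w_\mu}=r_\mu(w_\mu)+\rho\mathbf 1$. Then $m_\mu:=\|T_\mu(w_\mu)\|_1\le n^\mu$. In particular, $e^{w_\mu}\ge\rho\mathbf 1$ and $\|e^{w_\mu}\|_1\le2n$.*

**Lemma 4.4 (square-root stability).** *If $\lambda\le\Lambda\le1$ and $\mu,\mu'\in(0,\Lambda]$, then*
$$\|w_\mu-w_{\mu'}\|_\infty\le3\ell\sqrt\Lambda.$$

**Lemma 4.5 (acceleration in a box).** *Let $\sqrt\mu\le B\le\frac14$ and $\theta=\mu/(4B)$. Suppose that $Q=\{\xi:\|\xi-c\|_\infty\le B\}$ contains $w_\mu$. After $k$ updates (4) from $x=z=c$,*
$$\|z-w_\mu\|_\infty^2\le\frac{8n}\rho(1-\theta)^k.$$

**Lemma 4.6 (primal certificate).** *For every $w\in\mathbb R^n$ and every feasible $T'$,*
$$g(T')-g(T_\lambda(w))\ge\tau\,\mathrm{KL}(T'\mathbf 1,e^w)-\tau\,\mathrm{KL}(r_\lambda(w),e^w).$$

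*Proof of Theorem 4.1.*

**Invariant.** We claim that $\|w-w_\mu\|_\infty\le\rho$ after Step 2 and after every stage.

Lemma 4.3(c) gives $\|w_\mu\|_\infty\le\ell$. Since $\log(1+\mu)\ge\mu/2$, Lemma 4.3(a) bounds the error after Step 2 by $\ell e^{-2\ell}\le\rho$.

Consider a stage that lowers the temperature from $\mu$ to $\mu'$. Here $\mu\le(16\ell)^{-2}$, so $B=4\ell\sqrt\mu$ lies in $[\sqrt{\mu'},\frac14]$. By the invariant and Lemma 4.4 with $\Lambda=\mu$,
$$\|w-w_{\mu'}\|_\infty\le\rho+3\ell\sqrt\mu\le B.$$
Lemma 4.5 therefore applies. The squared error at the end of the stage is at most $8n\rho^{-1}e^{-4\ell}=8n\rho^3\le\rho^2$, which proves the claim.

**Number of sweeps.** The initial temperature is at least the geometric mean $\sqrt\lambda/(16\ell)$ of the two numbers that define it. Hence Step 2 takes at most $65\ell^2/\sqrt\lambda$ sweeps.

In a stage, $\mu\le4\mu'$ gives $1/\theta\le32\ell/\sqrt{\mu'}$, so the stage takes at most $129\ell^2/\sqrt{\mu'}$ sweeps. The last value of $\mu'$ is $\lambda$. The earlier values exceed $\lambda$ and decrease by factors of four, so $\sum1/\sqrt{\mu'}\le3/\sqrt\lambda$. Including the output, the total is at most $452\ell^2/\sqrt\lambda+1\le460\ell^2/\sqrt\lambda$.

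**Accuracy.** Let $\zeta=\rho/\lambda=\delta/(64n)\le1/128$. Write $r=r_\lambda(w)$, $r^*=r_\lambda(w_\lambda)$ and $m=m_\lambda\le n$. The invariant and Lemma 4.3(b) give, entrywise,
$$e^{-2\zeta}r^*\le r\le e^{2\zeta}r^*\le e^{3\zeta}e^w,\qquad e^w\le e^\zeta(r^*+\rho\mathbf 1).$$
Consequently,
$$\mathrm{KL}(r,e^w)\le3\zeta e^{2\zeta}m-e^{-2\zeta}m+e^\zeta(m+n\rho)\le8n\zeta\le\delta.$$
Lemma 4.6 now gives $g(T)-\min g\le\tau\delta$. Finally, $\|T\|_1\le e^{2\zeta}m\le1.02\,n^\lambda$. ∎

*Proof of Corollary 4.2.* We have $\eta\le\tau$ and $\|T\|_1\le1.02\,e^{1/4}\le2$. By (3),
$$f(T)\le g(T)+2\eta\log n\le\min g+\tau\delta+\epsilon/2\le\min f+\epsilon.$$
Substituting $\eta$ and $\delta$ into Theorem 4.1 gives the complexity. ∎

**Remark.** No analysis of the unmodified SR–Sinkhorn algorithm can give Theorem 4.1. Take $n=2$, $C_{11}=C_{22}=0$, $C_{12}=C_{21}=\tau$, $b=(\frac12,\frac12)$ and $a_1/a_2=e^2$. The difference $d=u_1-u_2$ starts at $0$ and evolves by
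$$d^+=\frac{d+\eta\,(2-\log(r_1/r_2))}{1+\lambda}.$$
While $0\le d\le\tau$, we have $r_1\in[\frac12,\frac34]$, and hence $0\le d^+\le d+2\eta$. During the first $\tau/(4\eta)$ sweeps, the off-diagonal entries of the column-normalized plan are thus at most $e^{-\tau/(2\eta)}$. At the diagonal plan, however, moving mass from entry $(2,2)$ to entry $(1,2)$ decreases $f$ at rate $\tau$. So, as $\eta/\tau\to0$, the gap stays $\Omega(\tau)$ for $\Omega(\tau/\eta)$ sweeps.

### 4.2 Convergence analysis of the marginal constraint gap

In Sections 4.2 and 4.3, we assume $\kappa=0$ and $a,b\in\Delta^n$.

**Theorem 4.7 (marginal constraint gap).** *The output of Algorithm 1 is a diagonal scaling of $e^{-C/\eta}$. It satisfies $T^\top\mathbf 1=b$ and*
$$\|T\mathbf 1-a\|_1\le\frac U{2(\tau+\eta)}+\sqrt{2\delta}.$$
*For any $\eta>0$ and $\epsilon_c\in(0,1]$, the choice $\tau=\eta+U/\epsilon_c$, $\delta=\epsilon_c^2/8$ gives $\|T\mathbf 1-a\|_1\le\epsilon_c$ in $\tilde O\big(\sqrt{1+U/(\eta\epsilon_c)}\big)$ sweeps.*

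*Proof.* The form of $T$ and its column sums follow from the definition of $T_\lambda$.

Let $w^\circ$ be the fixed point of $\Phi_\lambda$ for $\rho=0$, and put $r^\circ=r_\lambda(w^\circ)=e^{w^\circ}\in\Delta^n$. Lemma 4.6 at $w^\circ$ and Theorem 4.1 give
$$\tau\,\mathrm{KL}(T\mathbf 1,r^\circ)\le g(T)-g(T_\lambda(w^\circ))\le\tau\delta.$$
Hence $\|T\mathbf 1-r^\circ\|_1\le\sqrt{2\delta}$.

The fixed-point equation reads
$$(1+\lambda)\log\frac{r_i^\circ}{a_i}=-\lambda\log a_i+\lambda\log\sum_jb_je^{-C_{ij}/\eta-S_j(w^\circ)/\lambda}.$$
As $i$ varies, the right side stays in an interval of length $\lambda\log(a_{\max}/a_{\min})+L/\tau=U/\tau$. So the entries of $\log(r^\circ/a)$ lie in an interval of length $U/(\tau+\eta)$. The entries of $r^\circ-a$ sum to zero, and Pinsker's inequality in both directions gives
$$\|r^\circ-a\|_1^2\le\big\langle r^\circ-a,\log(r^\circ/a)\big\rangle\le\frac U{2(\tau+\eta)}\|r^\circ-a\|_1.$$
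The triangle inequality yields the stated bound, and Theorem 4.1 yields the number of sweeps. ∎

**Remark.** Theorem 4.7 is also a result on scaling a positive matrix to prescribed marginals, with accuracy dependence $\epsilon_c^{-1/2}$. The corresponding dependence is $\epsilon_c^{-1}$ for Sinkhorn [12]. It is $\epsilon_c^{-2/3}$ for the first-order method of [13], which controls a stronger, weighted Euclidean norm.

### 4.3 Convergence analysis of the OT distance gap

**Theorem 4.8 (OT distance gap).** *Let $T\ge0$ satisfy $T^\top\mathbf 1=b$, and let $Y$ be its rounding. Then*
$$\langle C,Y\rangle\le f(T)+\frac{L^2}{2\tau}.\tag{5}$$
*For $0<\epsilon_d\le L$, apply Corollary 4.2 with $\tau=L^2/\epsilon_d$ and $\epsilon=\epsilon_d/2$. Then $\langle C,Y-T^{\rm OT}\rangle\le\epsilon_d$, and the total complexity is $\tilde O(n^2L/\epsilon_d)$.*

*Proof.* The entries of $Y-T$ sum to zero, and those of $C$ lie in $[0,L]$. By (1) and Pinsker's inequality,
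$$\langle C,Y-T\rangle\le\frac L2\|Y-T\|_1\le L\|T\mathbf 1-a\|_1\le\frac{L^2}{2\tau}+\frac\tau2\|T\mathbf 1-a\|_1^2\le\frac{L^2}{2\tau}+\tau\,\mathrm{KL}(T\mathbf 1,a).$$
This is (5). With the stated parameters, it gives $\langle C,Y\rangle\le\min f+\epsilon_d$. It remains to note that $\min f\le f(T^{\rm OT})=\langle C,T^{\rm OT}\rangle$ and $\sqrt{\tau/\epsilon}=\sqrt2\,L/\epsilon_d$. ∎

**Corollary 4.9 (all penalty weights).** *For $0<\epsilon\le\min\{\tau,L\}$, an $\epsilon$-optimal plan for SROT can be computed in $\tilde O(\min\{\sqrt{\tau/\epsilon},\,L/\epsilon\})$ sweeps.*

*Proof.* Put $\tau_0=L^2/\epsilon$. If $\tau\le\tau_0$, use Corollary 4.2. Otherwise, take $Y$ from Theorem 4.8 with $\epsilon_d=\epsilon$. Writing $f_\tau$ for the objective with weight $\tau$, we have
$$f_\tau(Y)=\langle C,Y\rangle\le\min f_{\tau_0}+\epsilon\le\min f_\tau+\epsilon.\qquad∎$$

## 5 Tightness analysis

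**Definition 5.1 (symmetric method).** A *$k$-round symmetric method* keeps a state $\sigma_i$ for each row and a state $\omega_j$ for each column. The states are initially $a_i$ and $b_j$, and may have any size. Round $t$ updates them by
$$\sigma_i\leftarrow\varphi_t\big(\sigma_i,\{\!\{(C_{ij},\omega_j)\}\!\}_j\big),\qquad\omega_j\leftarrow\varphi'_t\big(\omega_j,\{\!\{(C_{ij},\sigma_i)\}\!\}_i\big),$$
where double braces denote multisets. After $k$ rounds, the output is $T_{ij}=\Gamma(C_{ij},\sigma_i,\omega_j)$. The functions $\varphi_t,\varphi_t',\Gamma$ are arbitrary and may depend on the whole instance, but not on $i$ or $j$.

Global scalars, such as inner products, normalizations and step sizes, can be absorbed into these functions. The class therefore contains Sinkhorn with any annealing or momentum schedule, proportional response, and dual gradient methods, all with their usual symmetric initializations. It also contains Algorithm 1 followed by rounding, at two rounds per sweep.

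**Theorem 5.2 (lower bound).** *Let $k\ge0$, $n=k+2$, $\tau,L>0$ and $\kappa\in[0,1]$. There is an instance with $a=b=\mathbf 1/n$ and $\|C\|_\infty=L$ on which every feasible output of a $k$-round symmetric method satisfies*
$$f(T)-\min f\ge\min\Big\{\frac\tau{(48n)^2},\ \frac L{3n}\Big\}.$$
*If moreover $T\in\mathcal U(a,b)$, then $\langle C,T-T^{\rm OT}\rangle\ge L/(2n)$.*

*Proof.* We use an indistinguishability argument on a path, of the kind familiar from distributed computing. Let $C_{ij}=0$ if $i\in\{j,j+1\}$, and $C_{ij}=L$ otherwise. The diagonal plan shows that $\min f=\langle C,T^{\rm OT}\rangle=0$. Place row $i$ at position $2i-1$ and column $j$ at position $2j$. The zero-cost entries are then the edges of a path on $1,\dots,2n$.

**Symmetry.** After $t$ rounds, all rows with positions in $[t+1,2n-t]$ have the same state, and so do all columns with such positions. This holds for $t=0$. For the induction step, consider a row with position in $[t+2,2n-t-1]$. It receives the multiset of all column states, in which two copies of the common state carry cost $0$ and all other elements carry cost $L$. This multiset is the same for all such rows. The argument for columns is identical.

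Let $h=\lceil k/2\rceil+1$. Rows $h$ and $h+1$ have positions in $[k+1,2n-k]$, so $T_{hh}=T_{h+1,h}$.

**Flow across a cut.** Put $r=T\mathbf 1$, $q=T^\top\mathbf 1$ and $I=\{1,\dots,h\}$, and write $r(J)=\sum_{i\in J}r_i$. Let $\gamma=\langle C,T\rangle/L$ be the mass on entries of cost $L$, and let $\gamma_h$ be the part of it in column $h$. Then $T_{h+1,h}=(q_h-\gamma_h)/2$. Every entry with $i\le h<j$ has cost $L$ and lies outside column $h$. Therefore
$$q(I)-r(I)=\sum_{j\le h<i}T_{ij}-\sum_{i\le h<j}T_{ij}\ge\frac{q_h-\gamma_h}2-(\gamma-\gamma_h)\ge\frac{q_h}2-\gamma.\tag{6}$$
If $T\in\mathcal U(a,b)$, this gives $\gamma\ge1/(2n)$, which is the second claim.

**Conclusion.** Suppose that $f(T)<\tau/(48n)^2$. For every index set $J$, the log-sum inequality and $x\log(x/y)-x+y\ge(\sqrt x-\sqrt y)^2$ give
$$\big(\sqrt{r(J)}-\sqrt{a(J)}\big)^2\le\mathrm{KL}(r,a)<(48n)^{-2}.$$
As $a(J)\le1$, it follows that $|r(J)-a(J)|<1/(16n)$. The same holds for $q$ and $b$, because $\kappa\le1$. Hence $q_h>15/(16n)$ and $q(I)-r(I)<1/(8n)$. By (6), $\gamma>1/(3n)$, and so $f(T)>L/(3n)$. ∎

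**Remark.** For every $k$ with $k+2<\min\{\sqrt{\tau/\epsilon}/48,\ L/(3\epsilon)\}$, there is thus an instance of size $k+2$ on which $k$ rounds do not suffice. Among bounds polylogarithmic in $n$, Theorem 4.8 and Corollary 4.9 are therefore optimal for symmetric methods, up to logarithms. The same holds for Corollary 4.2 when $L\ge\sqrt{\tau\epsilon}$. We claim no lower bound for algorithms outside Definition 5.1.

## 6 Conclusion

Adding a clipped running average and a decreasing temperature to SR–Sinkhorn lowers the complexity of KL-penalized semi-relaxed and unbalanced OT from $\tilde O(n^2\tau/\epsilon)$ to $\tilde O(n^2\sqrt{\tau/\epsilon})$. This improves all three guarantees of Fukunaga and Kasai, and the square-root rate is optimal for symmetric methods. We have not optimized the constants or the logarithmic factors, and we have not evaluated the algorithm numerically.

# Supplementary

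- **Section A:** the dual function, and the proofs of Lemmas 4.3 and 4.6.
- **Section B:** the proof of Lemma 4.4.
- **Section C:** the proof of Lemma 4.5.

## A The dual form and its fixed points

Let $\psi(S)=\int_0^Se^{\kappa t}\,dt$, and define
$$F_\mu(w)=\sum_jb_j\psi(S_j(w)),\qquad D_\mu(w)=\sum_i(e^{w_i}-\rho w_i)+F_\mu(w).$$
For $\kappa=\rho=0$, this is the smoothed dual used in [7]. Each $S_j$ is convex, and $\psi$ is convex and increasing, so $F_\mu$ is convex. Differentiation gives
$$\nabla F_\mu(w)=-r_\mu(w),\qquad\nabla D_\mu(w)=e^w-s_\mu(w).$$
The fixed points of $\Phi_\mu$ are therefore exactly the minimizers of $D_\mu$.

### A.1 Proof of Lemma 4.3

Each $S_j$ is $1$-Lipschitz in $\|\cdot\|_\infty$, and $0\le1-\kappa\mu\le1$. Part (b) follows from
$$\log T_\mu(w)_{ij}=\log b_j+\frac{M_{ij}-w_i-(1-\kappa\mu)S_j(w)}\mu.$$

Part (a) is the usual contraction argument [2, 3, 4]. We have
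$$(1+\mu)\Phi_\mu(w)_i=\mu\log\Big(\rho e^{w_i/\mu}+\sum_jb_je^{(M_{ij}-(1-\kappa\mu)S_j(w))/\mu}\Big),$$
and the right side is $1$-Lipschitz for every $\rho\ge0$.

For (c), if $\kappa=0$, then $m_\mu=\beta\le1$. If $\kappa>0$, evaluate the identity $S_j+w_i-M_{ij}=-\mu\log\pi_{ij}$ at $w=w_\mu$, multiply by $T_{ij}=q_j\pi_{ij}$, and sum. Each column of $\pi$ has entropy at most $\log n$, so
$$\frac1\kappa\sum_jq_j\log\frac{q_j}{b_j}+\sum_ir_i(w_i-\log a_i)+\frac{\langle C,T\rangle}\tau\le\mu\,m_\mu\log n.$$
We have $w_i\ge\log r_i$, $C\ge0$ and $\alpha,\beta\le1$. By the log-sum inequality, the left side is at least $(1+1/\kappa)\,m_\mu\log m_\mu$. Hence $m_\mu\le n^\mu$. Finally, $\|e^{w_\mu}\|_1=m_\mu+n\rho\le2n$. ∎

### A.2 Proof of Lemma 4.6

Let $S,\pi,q$ be evaluated at $w$ with temperature $\lambda$. Let $r'$ and $q'$ be the row and column sums of $T'$. The definitions give
$$\mathrm{KL}(r',a)=\mathrm{KL}(r',e^w)+\sum_ir_i'(w_i-\log a_i)+\alpha-\sum_ie^{w_i},$$
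$$\frac{\langle C,T'\rangle}\tau+\sum_ir_i'(w_i-\log a_i)=-\sum_jq_j'S_j-\lambda\sum_{i,j}T'_{ij}\log\pi_{ij},$$
$$\frac1\kappa\mathrm{KL}(q',b)-\sum_jq_j'S_j=\frac1\kappa\mathrm{KL}(q',q)-F_\lambda(w).$$
For $\kappa=0$, we have $q'=q=b$, and the terms containing $1/\kappa$ are omitted. Combining the three identities,
$$\frac{g(T')}\tau=\mathrm{KL}(r',e^w)+\frac1\kappa\mathrm{KL}(q',q)+\lambda\sum_{i,j}T'_{ij}\log\frac{T'_{ij}}{q_j'\pi_{ij}}+\Big(\alpha-\sum_ie^{w_i}-F_\lambda(w)\Big).$$
The second and third terms are nonnegative, and both vanish at $T'=T_\lambda(w)$. The last term does not depend on $T'$. Subtracting the same formula at $T_\lambda(w)$ proves the lemma. ∎

## B Stability of the potentials: proof of Lemma 4.4

We bound the exponential moments of the difference of the potentials by a recursion, in the spirit of the Herbst argument for concentration inequalities.

Let $w=w_\mu$, $w'=w_{\mu'}$ and $d=w-w'$. Unprimed and primed quantities refer to $(w,\mu)$ and $(w',\mu')$, respectively. For integers $t\ge1$, define
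$$N(t)=\sum_ie^{w_i'}e^{td_i}.$$
By Lemma 4.3(c), $N(1)=\|e^w\|_1\le2n$.

**Decomposition over columns.** Fix an integer $t$ with $1\le t\le1/\Lambda$. Put $A_j=\sum_i\pi_{ij}e^{td_i}$ and $A_j'=\sum_i\pi'_{ij}e^{td_i}$. Since $N(t+1)=\sum_ie^{w_i}e^{td_i}$, the two fixed-point equations give
$$N(t+1)=\rho\sum_ie^{td_i}+\sum_jq_jA_j,\qquad N(t)=\rho\sum_ie^{td_i}+\sum_jq_j'A_j'.\tag{B.1}$$

**Comparison within a column.** Let $\Delta_j=S_j'-S_j$. By the definitions of $\pi$ and $q$,
$$d_i=\Delta_j+\mu'\log\pi'_{ij}-\mu\log\pi_{ij},\qquad q_j=q_j'e^{-\kappa\Delta_j}.$$
The columns of $\pi$ and $\pi'$ are probability vectors, and $t\mu\le1$. Jensen's inequality therefore gives
$$A_j=e^{t\Delta_j}\sum_i\pi_{ij}^{1-t\mu}(\pi'_{ij})^{t\mu'}\le e^{t\Delta_j}\sum_i\pi_{ij}^{1-t\mu}\le n^{t\Lambda}e^{t\Delta_j},$$
$$A_j'=e^{t\Delta_j}\sum_i(\pi'_{ij})^{1+t\mu'}\pi_{ij}^{-t\mu}\ge e^{t\Delta_j}\sum_i(\pi'_{ij})^{1+t\mu'}\ge n^{-t\Lambda}e^{t\Delta_j}.$$
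Because $0\le t-\kappa\le t$, we have $e^{(t-\kappa)\Delta_j}\le1+e^{t\Delta_j}$. Hence
$$q_jA_j\le n^{t\Lambda}q_j'e^{(t-\kappa)\Delta_j}\le n^{2t\Lambda}\big(q_j'+q_j'A_j'\big).$$

**Recursion.** Sum over $j$, and use (B.1) and $\sum_jq_j'=m_{\mu'}\le n$. This yields
$$N(t+1)\le n^{2t\Lambda}\big(N(t)+n\big).$$
By induction,
$$N(t)\le2nt\cdot n^{\Lambda t(t-1)}\qquad\text{for all integers }1\le t\le1+1/\Lambda.$$

Take $t=\lceil\Lambda^{-1/2}\rceil$, which lies in this range and satisfies $t-1\le\Lambda^{-1/2}\le t\le2\Lambda^{-1/2}$. As $e^{w_i'}\ge\rho$, we have $\rho e^{td_i}\le N(t)$. Thus
$$d_i\le\frac1t\log\frac{2nt}\rho+\Lambda(t-1)\log n\le\sqrt\Lambda\,\log\frac{4n^2}{\rho\sqrt\Lambda}\le3\ell\sqrt\Lambda.$$
The last step uses $4n^2/\sqrt\Lambda\le\rho^{-2}$, which follows from $\Lambda\ge\lambda$ and $\rho\le\lambda/(64n)$. Exchanging $\mu$ and $\mu'$ gives the same bound for $-d_i$. ∎

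## C The accelerated iteration

In this section, $\mu$ is fixed. We drop it from the notation and write $w^*=w_\mu$.

### C.1 Progress of one Sinkhorn step

**Lemma C.1.** *For every $y\in\mathbb R^n$, with $p=e^y$ and $s=s(y)$,*
$$D(\Phi(y))\le D(y)-\mu\sum_i(\sqrt{p_i}-\sqrt{s_i})^2.$$

*Proof.* Let $Z_j=e^{S_j/\mu}$. The function $Z\mapsto\psi(\mu\log Z)$ is concave, because $\kappa\mu\le1$. For any $v\in\mathbb R^n$, its tangent-line bound gives
$$F(y+v)-F(y)\le\mu\sum_jq_j\Big(\frac{Z_j(y+v)}{Z_j(y)}-1\Big)=\mu\sum_ir_i(y)\big(e^{-v_i/\mu}-1\big).$$
Also, $-\rho v_i\le\mu\rho(e^{-v_i/\mu}-1)$. Therefore
$$D(y+v)-D(y)\le\sum_i\Big[p_i(e^{v_i}-1)+\mu s_i\big(e^{-v_i/\mu}-1\big)\Big].$$
Take $v=\Phi(y)-y=\nu\log(s/p)$, where $\nu=\mu/(1+\mu)\le\frac12$. The $i$-th summand becomes
$$-(1+\mu)\big[(1-\nu)p_i+\nu s_i-p_i^{1-\nu}s_i^\nu\big].$$
The weighted AM–GM inequality gives $p_i^{1-\nu}s_i^\nu\le(1-2\nu)p_i+2\nu\sqrt{p_is_i}$. So the bracket is at least $\nu(\sqrt{p_i}-\sqrt{s_i})^2$, which is the refined Young inequality of [20]. Since $(1+\mu)\nu=\mu$, the lemma follows. ∎

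### C.2 Proof of Lemma 4.5

The proof is a linear-coupling argument. As in [13], the box allows the descent step to pay for the coordinates where the gradient is large. Define
$$V(\xi,y)=\sum_i\big[e^{\xi_i}-e^{y_i}-e^{y_i}(\xi_i-y_i)\big],\qquad E=D(x)-D(w^*)+V(w^*,z).$$
By Taylor's theorem,
$$\tfrac12\sum_ie^{\min\{\xi_i,y_i\}}(\xi_i-y_i)^2\le V(\xi,y)\le\tfrac12\sum_ie^{\max\{\xi_i,y_i\}}(\xi_i-y_i)^2.\tag{C.1}$$

**Location of the iterates.** The box $W=\{\xi:\|\xi-w^*\|_\infty\le2B\}$ is convex and contains $Q$. By Lemma 4.3(a), $\Phi$ maps $W$ into itself. By induction, $x,y\in W$ and $z\in Q$ at every step.

**One-step inequality.** Write $p=e^y$, $s=s(y)$, $G=\nabla D(y)=p-s$ and $h_i=|\sqrt{p_i}-\sqrt{s_i}|$. Consider
$$\chi(\xi)=\theta\langle G,\xi\rangle+\theta V(\xi,y)+(1-\theta)V(\xi,z).$$
This function is separable and convex, with gradient $e^\xi-\theta s-(1-\theta)e^z$. Hence $z^+$ minimizes it over $Q$. Since $\chi(\xi)-\sum_ie^{\xi_i}$ is affine and $w^*\in Q$, the optimality condition gives
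$$V(w^*,z^+)\le\chi(w^*)-\chi(z^+).$$
The convexity of $F$ gives
$$\langle G,w^*-y\rangle+V(w^*,y)\le D(w^*)-D(y).$$
Combining these two inequalities and dropping the term $-\theta V(z^+,y)\le0$, we obtain
$$V(w^*,z^+)\le(1-\theta)V(w^*,z)+\theta\big(D(w^*)-D(y)\big)+\theta\langle G,y-z^+\rangle-(1-\theta)V(z^+,z).$$
Add the bound $D(x^+)-D(w^*)\le D(y)-D(w^*)-\mu\sum_ih_i^2$ from Lemma C.1. Then use $D(y)\le D(x)+\langle G,y-x\rangle$ and the identity $(1-\theta)(y-x)+\theta(y-z^+)=\theta(z-z^+)$. The result is
$$E^+\le(1-\theta)E+\theta\langle G,z-z^+\rangle-\mu\sum_ih_i^2-(1-\theta)V(z^+,z).\tag{C.2}$$

**Upper bound of $\theta\langle G,z-z^+\rangle$.** Let $t_i=|z_i-z_i^+|\le2B$, so that $\theta t_i\le\mu/2$. We have
$$|G_i|=h_i(\sqrt{p_i}+\sqrt{s_i})\le h_i^2+2h_i\sqrt{p_i}.$$
By the AM–GM inequality and $2\theta^2/\mu=\mu/(8B^2)\le\frac18$,
$$\theta|G_i|t_i\le\frac\mu2h_i^2+\Big(\frac\mu2h_i^2+\frac{2\theta^2}\mu p_it_i^2\Big)\le\mu h_i^2+\frac18p_it_i^2.$$
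Since $y,z,z^+\in W$, both $z_i$ and $z_i^+$ are at least $y_i-4B\ge y_i-1$. Moreover, $\theta\le B/4\le\frac1{16}$. By (C.1),
$$(1-\theta)V(z^+,z)\ge\frac{15}{32e}\sum_ip_it_i^2\ge\frac18\sum_ip_it_i^2.$$
Substituting both estimates into (C.2) gives $E^+\le(1-\theta)E$.

**Initial value.** Let $P=\|e^{w^*}\|_1=m_\mu+n\rho\le2n$. Since $\|c-w^*\|_\infty\le B$, we have $S_j(c)\le S_j(w^*)+B$. Using $\psi(S+B)-\psi(S)=e^{\kappa S}\psi(B)$, we get
$$F(c)-F(w^*)\le m_\mu\psi(B)\le m_\mu(e^B-1).$$
The remaining terms of $D$ increase by at most $(e^B-1)P+n\rho B$. Together with (C.1) and $B\le\frac14$, this gives
$$E_0\le\Big(2(e^B-1)+\tfrac12e^BB^2\Big)P\le2n.$$

**Conclusion.** We have $D(x)\ge D(w^*)$, $e^{w_i^*}\ge\rho$ and $z\in W$. After $k$ steps, (C.1) therefore gives
$$\frac\rho4\|z-w^*\|_\infty^2\le\frac{\rho\,e^{-2B}}2\|z-w^*\|_\infty^2\le V(w^*,z)\le E_k\le2n(1-\theta)^k.$$
This proves Lemma 4.5. ∎
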